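# Optimal Regret Transfer for Convex Surrogates in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret transfer bound converts excess surrogate risk into excess classification risk. With $K$ classes, the standard convex surrogates lose either a square root or a factor of order $K$ in this conversion. We answer the following question:

> *Which regret transfer bounds can a convex surrogate achieve with $K$ classes?*

Normalize the surrogate so that its largest Bayes risk is at most $1$. We show that a convex transfer function $\psi$ is achievable if and only if $\sum_{j=1}^{K-1}\psi(1/j)\le 1$. In particular, the optimal constant in a linear bound is the harmonic number $H_{K-1}\approx\ln K$, whereas the classical consistent hinge losses give $K-1$. The lower bound covers every convex loss, in any dimension and with any deterministic link. An explicit polyhedral loss attains it. We also find the exact linear constant for top-$k$ classification, and show that the worst constant over general target losses is of order $K$.

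## 1 Introduction

Classifiers are usually trained by minimizing a convex surrogate of the $0/1$ loss. This is justified by *regret transfer bounds*, which have the form
$$\psi(\text{excess classification risk})\le\text{excess surrogate risk}.$$
For two classes, Bartlett et al. (2006) determined the best $\psi$ for each margin loss. For $K$ classes, such bounds are known for many individual losses (Zhang, 2004; Pires and Szepesvári, 2016; Awasthi et al., 2022).

These bounds display a trade-off. Once the scale of the loss is fixed, the square loss has a bound that is independent of $K$, but only quadratic. Consistent polyhedral losses have linear bounds (Frongillo and Waggoner, 2021), but the classical examples pay a factor of order $K$. Osokin et al. (2017) stressed that such factors can make consistency meaningless when there are many labels, and they persist in the recent smooth losses of Cao et al. (2025). These works study particular constructions. They leave open whether convexity itself forces the trade-off.

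Our approach comes from adversarial robustness. Meunier et al. (2022) observed that, when two labels are tied, a convex margin loss is minimized by an undecided score, whose sign can be changed at no surrogate cost. They deduced that no convex margin loss is adversarially calibrated, and restored calibration by shifting an odd loss. Without an adversary, indecision does not prevent consistency. It does have a price, since a score that is undecided among $j+1$ labels must still be decoded to a single one. We add up this price over ties of all sizes, and show that it is the only obstruction.

**Objective & Contributions.** Our aim is to determine the best regret transfer over *all* convex surrogates. Section 2 sets up the problem. Section 3 gives a necessary and sufficient condition for a transfer function to be achievable. It follows that the optimal linear constant is exactly $H_{K-1}$, and that every power $\psi(t)=t^\beta$ with $\beta>1$ is achievable with no dependence on $K$. The optimum is attained by a family that we call *shifted tie losses*. Section 4 shows that this family is also exactly optimal for linear bounds in top-$k$ classification. It then exhibits target losses for which every convex surrogate pays a factor of order $K$.

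## 2 Notions of Calibration and Regret Transfer

The label set is $[K]=\{1,\dots,K\}$, with $K\ge2$. For $B\subseteq[K]$, let $\mathbf 1_B$ be its indicator vector and $\Delta_B$ the set of probability vectors supported in $B$. We write $\mathbf 1=\mathbf 1_{[K]}$, $e_y=\mathbf 1_{\{y\}}$ and $\Delta=\Delta_{[K]}$. For $u\in\mathbb R^K$, let $u(B)=\sum_{y\in B}u_y$ and $\bar u(B)=u(B)/|B|$. Inequalities between vectors are coordinatewise. Finally, $H_n=\sum_{j=1}^n1/j$.

### 2.1 Notations and Preliminaries

**Definition 2.1 (Convex surrogate).** A *convex surrogate* consists of a nonempty convex subset $\mathcal U$ of a real vector space, a loss $\ell:\mathcal U\to[0,\infty)^K$ whose coordinates $\ell_y$ are convex, and an arbitrary *link* $\lambda:\mathcal U\to[K]$. For $p\in\Delta$ we set
$$\mathcal C(p,u)=\langle p,\ell(u)\rangle,\qquad \mathcal C^\star(p)=\inf_{u\in\mathcal U}\mathcal C(p,u).$$

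We assume neither symmetry, nor finite dimension, nor the existence of minimizers.

**Definition 2.2 ($\psi$-calibration).** A *transfer function* is a continuous, convex, nondecreasing function $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=0$. A surrogate is *$\psi$-calibrated* if
$$\psi\Big(\max_yp_y-p_{\lambda(u)}\Big)\le\mathcal C(p,u)-\mathcal C^\star(p)\qquad\text{for all }p\in\Delta,\ u\in\mathcal U. \tag{1}$$
It is *linearly calibrated* if this holds with $\psi(t)=t$.

Suppose that $\mathcal U=\mathbb R^d$ and that $\lambda$ is measurable. Write $\mathcal R$ and $\mathcal R_\ell$ for the $0/1$ risk and the surrogate risk, and use a star for their infima over measurable functions. It is standard that (1) is equivalent to
$$\psi\big(\mathcal R(\lambda\circ f)-\mathcal R^\star\big)\le\mathcal R_\ell(f)-\mathcal R_\ell^\star$$
for all distributions and all measurable $f$ (see Steinwart, 2007). One direction is Jensen's inequality. The other uses distributions with a single input.

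Multiplying $\ell$ by a constant multiplies $\psi$ by the same constant, so losses must be compared at a fixed scale.

**Definition 2.3 (Scale).** The *scale* of a surrogate is $\operatorname{sc}(\ell)=\inf_u\max_y\ell_y(u)$.

For a convex binary margin loss $\phi$, the scale is $\phi(0)$, so this extends the usual convention $\phi(0)=1$. By Proposition 2.1 below, it is also the largest Bayes risk $\max_p\mathcal C^\star(p)$. Proposition 3.2 shows that normalizing by a Lipschitz constant times a diameter gives the same answer up to a factor $4$.

### 2.2 Existing Results in the Multiclass Setting

The table lists standard bounds, with each loss rescaled to achieve the stated $\psi$. Here $\zeta$ is the Riemann zeta function.

| Loss | $\psi(t)$ | Scale |
|---|---|---|
| Cross-entropy | $t^2$ | $2\ln K$ |
| Square loss | $t^2$ | $2-2/K$ |
| Hinge loss of Lee et al. (2004) | $t$ | $K-1$ |
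| Hinge loss of Fathony et al. (2016) and Duchi et al. (2018) | $t$ | $K-1$ |
| **This paper (optimal)** | $t$ | $H_{K-1}$ |
| **This paper (optimal)** | $t^\beta$, $\beta>1$ | $\sum_{j<K}j^{-\beta}<\zeta(\beta)$ |

### 2.3 Indecision among Several Labels

For a nonempty set $B\subseteq[K]$, define the cost of being undecided on $B$ by
$$m(B)=\inf_{u\in\mathcal U}\max_{y\in B}\ell_y(u),\qquad\text{and let}\qquad m_j=\min_{|B|=j}m(B).$$
Thus $m_1\ge0$ and $m_K=\operatorname{sc}(\ell)$.

**Proposition 2.1.** *For every convex surrogate, $m(B)=\max_{p\in\Delta_B}\mathcal C^\star(p)$.*

The proof is in Appendix A. For a binary margin loss, the statement becomes $\phi(0)=\inf_\alpha\frac12\phi(\alpha)+\frac12\phi(-\alpha)$, which is the identity used by Meunier et al. (2022). In general, it says that on every set of labels there is a distribution for which indecision is optimal.

## 3 Solving Multiclass Regret Transfer

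We first characterize the achievable transfer functions. We then explain why the usual constructions are far from optimal, and present the losses that attain the optimum. Throughout, let
$$\Sigma_K(\psi)=\sum_{j=1}^{K-1}\psi(1/j).$$

### 3.1 Necessary and Sufficient Conditions

**Theorem 3.1 (Necessary condition).** *Every $\psi$-calibrated convex surrogate satisfies*
$$m_{j+1}\ge m_j+\psi(1/j)\qquad(1\le j<K). \tag{2}$$
*In particular, $\operatorname{sc}(\ell)\ge\Sigma_K(\psi)$.*

We prove this in Appendix B. The idea is to take a score that is undecided among $j+1$ labels, see which label the link selects, and move all the probability to the other $j$ labels. The classification regret is then at least $1/j$. The surrogate can only register this through the gap between the two costs of indecision.

This argument tests only $K-1$ distributions. Nevertheless, its conclusion is exact.

**Theorem 3.2 (Sufficient condition).** *For every transfer function $\psi$, there is a polyhedral convex loss on $\mathbb R^K$ of scale $\Sigma_K(\psi)$ that is $\psi$-calibrated with the argmax link, however ties are broken.*

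The loss is described in Section 3.3 and analyzed in Appendix C.

**Remark 1 (Role of the hypotheses).** Theorem 3.1 needs convexity. The shifted ramp loss $\min\{1,(1-u_y+\max_{y'\ne y}u_{y'})_+\}$ dominates the $0/1$ loss and has the same Bayes risk, so it is linearly calibrated with scale $1$. The theorem also needs a deterministic link. The loss $1-u_y$ on $\Delta$ equals the expected error of a label drawn from $u$.

### 3.2 Negative results

Taking $\psi(t)=t$ in Theorem 3.1 rules out a linear bound that is independent of the number of classes.

**Corollary 3.1.** *Every linearly calibrated convex surrogate has scale at least $H_{K-1}>\ln K$.*

The individual inequalities (2) give a much stronger restriction on two common designs.

**Corollary 3.2.** *A linearly calibrated convex surrogate has scale at least $K-1$ in each of the following cases:*

1. *$\mathcal C^\star(p)=c\,(1-\max_yp_y)$ for some constant $c$;*
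2. *$\mathcal U=\mathbb R^K$ and $\ell_y(u)=\sum_{y'\ne y}\phi(u_y-u_{y'})$, where $\phi\ge0$ is convex and tends to $0$ at $+\infty$.*

In the first case, Proposition 2.1 gives $m_j=c(1-1/j)$. Then (2) with $j=K-1$ gives $c\ge K$, so $m_K\ge K-1$.

In the second case, the scores $(0,0,-M,\dots,-M)$ with $M\to\infty$ give $m_2\le\phi(0)$. Then (2) with $j=1$ gives $\phi(0)\ge1$. Since $\phi(t)+\phi(-t)\ge2\phi(0)$, the average of the $\ell_y(u)$ is at least $K-1$ for every $u$.

The first case contains the two earlier hinge losses in the table. It also contains every polyhedral loss that embeds the $0/1$ loss in the sense of Finocchiaro et al. (2024).

### 3.3 Positive results

To match Theorem 3.1, we prescribe the cost of a tie of each size directly.

**Definition 3.1 (Shifted tie losses).** Given shifts $0=\tau_1\le\dots\le\tau_K$, the *shifted tie loss* on $\mathbb R^K$ is
$$\ell_y(u)=\Phi(u)-u_y,\qquad\Phi(u)=\max_{\emptyset\ne B\subseteq[K]}\big(\bar u(B)+\tau_{|B|}\big).$$

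This loss is convex and polyhedral, and it can be evaluated by sorting $u$. Taking $B=\{y\}$ shows that it is nonnegative. Taking $B=[K]$ shows that the average of its coordinates is at least $\tau_K$. Since $\ell(0)=\tau_K\mathbf 1$, its scale is $\tau_K$. The loss of Theorem 3.2 has the shifts
$$\tau_j=\sum_{i=1}^{j-1}\psi(1/i). \tag{3}$$

**Example (Harmonic hinge loss).** Let $u_{(1)}\ge\dots\ge u_{(K)}$ be the sorted scores, and set
$$\ell_y(u)=\max_{1\le j\le K}\Big(\frac{u_{(1)}+\dots+u_{(j)}}{j}+H_{j-1}\Big)-u_y .$$
This loss has scale $H_{K-1}$. For every distribution and every measurable $f$, it satisfies
$$\mathcal R(\operatorname{argmax}f)-\mathcal R^\star\le\mathcal R_\ell(f)-\mathcal R^\star_\ell.$$

Comparing the series $\sum_j\psi(1/j)$ with $\int_1^\infty\psi(1/x)\,dx$ identifies all the bounds that can hold uniformly in $K$.

**Corollary 3.3 (Bounds independent of $K$).** *There are $\psi$-calibrated convex surrogates whose scales stay bounded as $K\to\infty$ if and only if $\int_0^1\psi(t)\,t^{-2}\,dt<\infty$.*

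For example, the nearly linear function $\psi(t)=t/\ln^2(e/t)$ is achievable with scale at most $2$ for every $K$.

The optimal losses can be smoothed at an arbitrarily small cost in scale.

**Proposition 3.1 (Smooth losses).** *For every $\mu>0$, there is a convex loss on $\mathbb R^K$ that is $\psi$-calibrated with the argmax link, has $\mu^{-1}$-Lipschitz gradients for the Euclidean norm, and has scale at most $\Sigma_K(\psi)+\mu/2$.*

Guarantees for first-order methods involve the product of a Lipschitz constant and a diameter. The same sum governs this product.

**Proposition 3.2 (Lipschitz normalization).** *Consider a $\psi$-calibrated convex surrogate and a convex set $D\subseteq\mathcal U$ such that $\inf_{u\in D}\mathcal C(p,u)=\mathcal C^\star(p)$ for all $p$. Suppose that, for some norm, $D$ is bounded and each $\ell_y$ is $G$-Lipschitz on $D$. Then*
$$G\operatorname{diam}(D)\ge\Sigma_K(\psi).$$
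*For the shifts (3) and the supremum norm, one can take $G=2$ and $\operatorname{diam}(D)=\Sigma_K(\psi)+\psi(1)$.*

Both propositions are proved in Appendix D.

## 4 Towards General Target Losses

A *target loss* is a finite family of vectors $L_a\in[0,1]^K$, indexed by predictions $a$. The link now takes values in the set of predictions. A surrogate is *linearly calibrated for $L$* if
$$\langle p,L_{\lambda(u)}\rangle-\min_a\langle p,L_a\rangle\le\mathcal C(p,u)-\mathcal C^\star(p)\qquad\text{for all }p,u.$$
Let $\kappa(L)$ be the infimum of the scales of such convex surrogates. Section 3 shows that $\kappa=H_{K-1}$ for the $0/1$ loss.

Our lower bounds again come from a tie. If all the vectors $L_a$ have the same coordinate sum, then all predictions are tied at the uniform distribution. The surrogate must then have a large set of optimal loss vectors there.

**Lemma 4.1.** *Suppose that all the $L_a$ have the same coordinate sum. Consider a convex surrogate that is linearly calibrated for $L$, and let $h=\mathcal C^\star(\mathbf 1/K)\le\operatorname{sc}(\ell)$. There is a nonempty compact convex set*
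$$S\subseteq\{s\ge0:\ s([K])=Kh\}$$
*such that each $s\in S$ admits a prediction $b$ with $s-L_b+L_a\in S$ for all $a$.*

The proof is in Appendix E.

### 4.1 The Top-$k$ Case

In top-$k$ classification, a prediction is a set $A$ of $k$ labels, and $L_A=\mathbf 1-\mathbf 1_A$.

**Theorem 4.1.** *Let $1\le k<K$ and $q=K-k$. For the top-$k$ loss,*
$$\kappa=\frac{(q+1)H_q+(q-1)H_k+k-q}{K}\ \le\ H_k+H_{q}.$$
*This value is attained by a shifted tie loss, with the link that selects $k$ largest scores.*

The formula gives $H_{K-1}$ for $k=1$, and $1$ for $k=K-1$. The proof, in Appendix F, alternately creates ties below and above the $k$-th position.

### 4.2 The General Case

Logarithmic constants are not available for every target.

**Theorem 4.2.** *For $K\ge3$, the supremum over all target losses with $K$ labels satisfies*
$$\frac{(K-2)^2}{e^2K}\le\sup_L\kappa(L)\le K.$$

The upper bound follows from a known Carathéodory argument (compare Cao et al., 2025). The new part is the lower bound: in the worst case, no convex surrogate improves on that argument by more than a constant factor. We prove it in Appendix G by bounding the surface area of the set $S$ of Lemma 4.1.

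## 5 Related Work and Discussions

**Ties in adversarial classification.** The use of indecision against convex losses, and of shifts as a remedy, is taken from Meunier et al. (2022). Frank and Niles-Weed (2023) showed that the condition at a binary tie characterizes adversarial consistency, and Frank (2025) gave quantitative bounds. Those results concern two classes and a test-time adversary.

**Regret transfer bounds.** Osokin et al. (2017) computed transfer functions for the quadratic surrogate, and pointed out that they must be read together with the scale of the loss. Linear bounds for multiclass hinge losses appear in Duchi et al. (2018), Nowak-Vila et al. (2020) and Awasthi et al. (2022). Frongillo and Waggoner (2021) proved that consistent polyhedral losses always have linear bounds, while sufficiently smooth and strongly convex losses do not. Cao et al. (2025) and Mohri and Zhong (2026) built smooth losses with linear bounds. The constant of Cao et al. is of the order of the affine dimension of the target loss, which is $K-1$ for the $0/1$ and top-$k$ losses. To our knowledge, neither a logarithmic constant at fixed scale nor a growing lower bound over all convex surrogates was known.

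**The form of the loss.** With $\tau_j=1-1/j$, Definition 3.1 gives the loss of Fathony et al. (2016) and Duchi et al. (2018). What is new here is the choice of shifts and their optimality. The smoothing in Proposition 3.1 follows the infimal convolution idea of Cao et al. (2025). A consistent polyhedral loss for top-$k$ classification was given by Finocchiaro et al. (2022).

**Cup games and error diffusion.** The property in Lemma 4.1 describes a bounded strategy in a balancing game. Harmonic bounds, proved by tracking the averages of the fullest cups, are classical for cup games and chairman assignment (Dietz and Sleator, 1987; M. Adler et al., 2003; Coppersmith et al., 2011). Appendices B and C adapt that style of argument. Top-$k$ classification resembles the multiprocessor cup game, for which Kuszmaul (2020) proved a logarithmic bound. Majorization was used for related games by Kuszmaul and Narayanan (2022). The lattice covering in Appendix G is related to the invariant tiles of R. Adler et al. (2017). Our proofs do not invoke results from these papers.

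**Scope.** Our results concern the transfer step, with excess risks measured against all measurable functions. They do not compare the approximation errors of different surrogates over a restricted class of scores.

## 6 Conclusion

A convex $K$-class surrogate can achieve the transfer function $\psi$ at scale $\sum_{j<K}\psi(1/j)$, and at no smaller scale. Each term is the cost of resolving one more label in a tie. Linear bounds therefore cost a logarithm of the number of classes, while nearly linear bounds cost only a constant. We also determined the linear constant exactly for top-$k$ classification, and up to a constant factor for the worst target loss. Finding $\kappa(L)$ for other specific targets, such as ranking losses, remains open.

# Appendix

## A Proof of Proposition 2.1

For $p\in\Delta_B$ we have $\mathcal C(p,u)\le\max_{y\in B}\ell_y(u)$, so $\mathcal C^\star(p)\le m(B)$.

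Conversely, the set
$$\{s\in\mathbb R^B:\ s\ge(\ell_y(u))_{y\in B}\text{ for some }u\in\mathcal U\}$$
is convex, because $\ell$ is convex. It is disjoint from the open convex set $(-\infty,m(B))^B$, so a nonzero linear functional separates the two sets. Its coefficients are nonnegative, since the first set is closed under increasing coordinates. Normalize them to a vector $p\in\Delta_B$. Separation then gives $\langle p,\ell(u)\rangle\ge m(B)$ for all $u$. ∎

## B Proof of Theorem 3.1

Let $|B|=j+1$ and $\delta>0$. Choose $u$ with $\max_{y\in B}\ell_y(u)\le m(B)+\delta$. Choose $B'\subset B$ with $|B'|=j$ and $\lambda(u)\notin B'$. By Proposition 2.1, some $p\in\Delta_{B'}$ satisfies $\mathcal C^\star(p)=m(B')\ge m_j$.

We have $p_{\lambda(u)}=0$ and $\max_yp_y\ge1/j$. Since $\psi$ is nondecreasing, (1) gives
$$m(B)+\delta\ge\mathcal C(p,u)\ge\mathcal C^\star(p)+\psi(1/j)\ge m_j+\psi(1/j).$$
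Letting $\delta\to0$ and minimizing over $B$ proves (2). Summing over $j$ and using $m_1\ge0$ gives $m_K\ge\Sigma_K(\psi)$. ∎

## C Proof of Theorem 3.2

Take the shifted tie loss with the shifts (3). Its scale is $\tau_K=\Sigma_K(\psi)$.

Call a pair $(\theta,c)$ *admissible* if $\theta\ge0$ and $\theta t-c\le\psi(t)$ for all $t\in[0,1]$. Taking $t=0$ shows that $c\ge0$. Since $\psi$ is continuous, convex and nondecreasing, $\psi(t)$ is the supremum of $\theta t-c$ over admissible pairs.

**Lemma C.1.** *If $b\in\operatorname{argmax}u$, $a\in[K]$ and $(\theta,c)$ is admissible, then*
$$\Phi\big(u+\theta(e_a-e_b)\big)\le\Phi(u)+c. \tag{4}$$

*Proof.* Let $u'=u+\theta(e_a-e_b)$, and let $B$ have size $j\ge1$.

If $a\notin B$ or $b\in B$, then $\bar u'(B)\le\bar u(B)$. Hence $\bar u'(B)+\tau_j\le\Phi(u)$.

Otherwise $a\in B$ and $b\notin B$, so $j<K$. Since $u_b$ is a largest coordinate, $\bar u(B)\le\bar u(B\cup\{b\})$. Therefore
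$$\bar u'(B)+\tau_j=\bar u(B)+\frac\theta j+\tau_j\le\bar u(B\cup\{b\})+\psi(1/j)+c+\tau_j .$$
As $\tau_j+\psi(1/j)=\tau_{j+1}$, the right-hand side is at most $\Phi(u)+c$. ∎

Now fix $p$ and $u$. Let $b=\lambda(u)$, let $a\in\operatorname{argmax}p$, and define $u'$ as above. By (4),
$$\mathcal C(p,u)-\mathcal C^\star(p)\ge\mathcal C(p,u)-\mathcal C(p,u')=\Phi(u)-\Phi(u')+\theta(p_a-p_b)\ge\theta(p_a-p_b)-c.$$
Taking the supremum over admissible pairs proves (1). ∎

## D Proofs of Propositions 3.1 and 3.2

In this section, $\Phi$ is defined with the shifts (3).

**Proof of Proposition 3.1.** Let
$$\Phi_\mu(u)=\min_w\Big\{\Phi(w)+\frac{\|u-w\|_2^2}{2\mu}\Big\},\qquad\ell_y(u)=\Phi_\mu(u)-u_y+\frac\mu2 .$$
The Moreau envelope $\Phi_\mu$ is convex and has a $\mu^{-1}$-Lipschitz gradient. From $\Phi(w)\ge w_y$ we get $\Phi_\mu(u)\ge u_y-\mu/2$, so $\ell\ge0$. Since $\Phi_\mu(0)\le\tau_K$, the scale is at most $\tau_K+\mu/2$.

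Let $w$ be the unique minimizer for $u$, and let $b\in\operatorname{argmax}u$. If $w_y>w_b$ for some $y$, swapping these two coordinates preserves $\Phi(w)$ and does not increase $\|u-w\|_2$. This contradicts uniqueness, so $b\in\operatorname{argmax}w$.

Translate both $u$ and $w$ by $\theta(e_a-e_b)$, and apply Lemma C.1 to $w$. This shows that $\Phi_\mu$ satisfies (4). The last step of Appendix C then applies unchanged. ∎

**Proof of Proposition 3.2.** Restrict the surrogate to $D$, and subtract $\inf_D\ell_y$ from each coordinate $\ell_y$. This leaves the surrogate regrets unchanged. The result is a $\psi$-calibrated convex surrogate with values in $[0,G\operatorname{diam}(D)]$, so Theorem 3.1 gives the lower bound.

For the second assertion, $\Phi$ is $1$-Lipschitz for the supremum norm, so we may take $G=2$. Put $\rho=\tau_K+\psi(1)$ and $D=[-\rho,0]^K$. Let $T_j=j\tau_j$ for $j\geq1$, and $T_0=0$. Then $T_1-T_0=0$. For $j\ge1$, convexity of $\psi$ gives
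$$T_{j+1}-T_j=\tau_{j+1}+j\psi(1/j)\le\rho.$$

Given $u$, let $z=u-\Phi(u)\mathbf 1=-\ell(u)$. Then $z\le0$ and $z(B)\le-T_{|B|}$ for all $B$. Define $z'\in D$ by $z'_y=\max(z_y,-\rho)$. If $|B|=j$ and exactly $r$ coordinates in $B$ were changed, then
$$z'(B)\le-T_{j-r}-r\rho\le-T_j.$$
Thus $\Phi(z')\le0$, and $\ell(z')\le-z'\le-z=\ell(u)$. Restricting to $D$ therefore preserves $\mathcal C^\star$. ∎

## E Proof of Lemma 4.1

Let $\mathcal S$ be the closure of $\{s\in\mathbb R^K:s\ge\ell(u)\text{ for some }u\}$. This set is convex, lies in $[0,\infty)^K$, and is closed under increasing coordinates. By separation,
$$\mathcal S=\{s:\ \langle p,s\rangle\ge\mathcal C^\star(p)\text{ for all }p\in\Delta\}.$$

Suppose that $s\ge\ell(u)$, and let $b=\lambda(u)$. Linear calibration gives $\langle p,s-L_b+L_a\rangle\ge\mathcal C^\star(p)$ for all $p$ and $a$. So $s$ belongs to the closed set
$$\mathcal S_b=\{s':\ s'-L_b+L_a\in\mathcal S\text{ for all }a\}.$$
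There are finitely many sets $\mathcal S_b$, so their union is closed and contains $\mathcal S$.

Let $S$ be the set of minimizers of the coordinate sum over $\mathcal S$. It is nonempty, compact and convex, and the minimum equals $Kh$. Adding $L_a-L_b$ preserves the coordinate sum, so $S$ has the required property. ∎

## F Proof of Theorem 4.1

Here $[i,n]$ denotes an interval of integers. For $1\le x<K$, set
$$\omega_k=2,\qquad\omega_x=\frac1{|x-k|+1}\quad(x\ne k).$$
Let $g\in\mathbb R^K$ be the decreasing vector with $g([K])=0$ and $g_x-g_{x+1}=\omega_x$. Then
$$Kg_1=\sum_{x=1}^{K-1}(K-x)\omega_x=q+\sum_{t=0}^{q-1}\frac{q-t}{t+1}+\sum_{t=1}^{k-1}\frac{q+t}{t+1}=(q+1)H_q+(q-1)H_k+k-q.$$
Also $g_1\le\sum_x\omega_x=H_k+H_q$. It remains to prove that $\kappa=g_1$.

### F.1 Upper bound

Let $F(j)=g_1+\dots+g_j$, with $F(0)=0$. Take the shifted tie loss with $\tau_j=g_1-F(j)/j$. These shifts increase from $0$ to $g_1$, so the scale is $g_1$.

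Fix $u$, let $A$ index $k$ largest scores, and let $A'$ be any set of $k$ labels. Put $z=u+(g_1-\Phi(u))\mathbf 1$. Then $\ell(u)=g_1\mathbf 1-z$, and $z(B)\le F(|B|)$ for all $B$. We claim that $z'=z-\mathbf 1_A+\mathbf 1_{A'}$ satisfies the same inequalities.

Let $j=|B|$, $i=|A\cap B|$, $a=j-i$ and $c=k-i$. Then
$$z'(B)\le z(B)+\min(a,c),$$
so we may assume that $a,c\ge1$. Every coordinate of $z$ in $A\setminus B$ is at least every coordinate in $B\setminus A$. Hence $c\,z(B\setminus A)\le a\,z(A\setminus B)$, and
$$z(B)\le\frac{c\,z(A\cap B)+a\,z(A\cup B)}{a+c}\le\frac{cF(j-a)+aF(j+c)}{a+c}=F(j)-\frac{ac}{a+c}\,\gamma,$$
where $\gamma=\bar g([i+1,j])-\bar g([j+1,j+c])$. It therefore suffices to prove $\gamma\ge(a+c)/\max(a,c)$.

**Case $a\ge c$.** Here $j-k=a-c$. In the sum below, the term $x=k$ equals $2c$, and each term with $k<x\le j$ is at least $1$:
$$\gamma\ge\bar g([i+1,j])-g_{j+1}=\frac1a\sum_{x=i+1}^j(x-i)\omega_x\ge\frac{2c+(a-c)}a=\frac{a+c}{a}.$$

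**Case $a<c$.** Here $k-j=c-a$ and $j+c=k+a$. The term $x=k$ below equals $2a$, and each term with $j\le x<k$ is at least $1$:
$$\gamma\ge g_j-\bar g([j+1,j+c])=\frac1c\sum_{x=j}^{j+c-1}(k+a-x)\omega_x\ge\frac{2a+(c-a)}c=\frac{a+c}{c}.$$

This proves the claim, which says that $\Phi(z')\le g_1$. Consequently
$$\ell(z')\le g_1\mathbf 1-z'=\ell(u)+\mathbf 1_A-\mathbf 1_{A'}.$$
It follows that $\mathcal C(p,u)-\mathcal C^\star(p)\ge p(A')-p(A)$ for every $p$ and $A'$. This is linear calibration.

### F.2 Lower bound

Write $x^\downarrow$ and $x^\uparrow$ for the nonincreasing and nondecreasing rearrangements of $x$. Call $x$ *sorted* if $x=x^\downarrow$. Write $w\prec z$ if the two vectors have equal sums and every initial partial sum of $w^\downarrow$ is at most that of $z^\downarrow$. We use three standard facts about this transitive relation (Marshall et al., 2011):

- Permuting the coordinates of $z$, or replacing some of them by their average, gives a vector $w\prec z$.
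- The relation $\prec$ is preserved under concatenation of vectors.
- $x^\downarrow+y^\uparrow\prec x+y\prec x^\downarrow+y^\downarrow$.

Consider any linearly calibrated convex surrogate. Take $h$ and $S$ from Lemma 4.1, and put $Z=h\mathbf 1-S$. Each $z\in Z$ admits a $k$-set $A$ such that
$$z-\mathbf 1_A+\mathbf 1_{A'}\in Z\quad\text{for all $k$-sets }A'. \tag{5}$$
Let $R=\{w:w\prec z\text{ for some }z\in Z\}$. This set is compact. Its elements have sum $0$ and coordinates at most $h$.

**Step 1: if $w\in R$ is sorted, then $w-\mathbf 1_{[k]}+\mathbf 1_{A'}\in R$ for every $k$-set $A'$.**

Among the vectors $z\in Z$ with $w\prec z$, choose one of least Euclidean norm, and take $A$ as in (5). Relabel the coordinates of $Z$ so that $z$ is sorted and, among equal coordinates, those outside $A$ come first. This does not change $R$.

Suppose that $j\in A$ and $j+1\notin A$. Then $z_j>z_{j+1}$. By (5) and convexity, $z+\delta(e_{j+1}-e_j)\in Z$ for $0\le\delta\le1$. If $z([j])>w([j])$, then for small $\delta>0$ this vector still majorizes $w$ and has smaller norm. Therefore $z([j])=w([j])$.

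Cut $[K]$ into blocks after each such index $j$. On each block, the partial sums of $z$ dominate those of $w$, and the totals agree. The vectors $z$, $w$ and $-\mathbf 1_A$ are all nonincreasing on each block. Thus $w-\mathbf 1_A\prec z-\mathbf 1_A$ on each block, and hence globally. By the third fact,
$$v:=w-\mathbf 1_{[k]}\prec w-\mathbf 1_A\prec z-\mathbf 1_A.$$
It follows that
$$v+\mathbf 1_{A'}\prec v^\downarrow+\mathbf 1_{[k]}\prec(z-\mathbf 1_A)^\downarrow+\mathbf 1_{[k]}.$$
By (5), the last vector is a permutation of an element of $Z$. This proves Step 1.

**Step 2: the cost of one tie.**

Let $\sigma(p)=\max_{w\in R}\langle p,w\rangle$. Let $p\in\Delta$ be sorted, and let $I=[i,n]$ contain $k$ and $k+1$. Write $p^I$ for the vector obtained by averaging $p$ over $I$. It is again sorted. We claim that
$$\sigma(p)\ge\sigma(p^I)+p_i-p_n. \tag{6}$$

By sorting and then averaging, we can choose a maximizer $w$ for $p^I$ that is sorted and constant on $I$. Then $\langle p,w\rangle=\sigma(p^I)$. Step 1 gives $w-e_i+e_n\in R$. Since $w_i=w_n$, swapping these two coordinates gives $w+e_i-e_n\in R$. This proves (6).

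**Step 3: sweeping.**

Let $\Gamma(p)=\sigma(p)-\langle g,p\rangle$. For $n>k$ and $i\le k$, the definition of $\omega$ gives
$$\bar g([k,n])-g_n=\frac{\sum_{x=k}^{n-1}(x-k+1)\omega_x}{n-k+1}=1,\qquad g_i-\bar g([i,k+1])=\frac{\sum_{x=i}^{k}(k+1-x)\omega_x}{k+2-i}=1.$$

Suppose that $I=[k,n]$ and that $p$ is sorted and constant on $[k,n-1]$. Then
$$p-p^I=(p_k-p_n)\big(\mathbf 1_I/|I|-e_n\big).$$
The first identity gives $\langle g,p-p^I\rangle=p_k-p_n$, so (6) yields $\Gamma(p)\ge\Gamma(p^I)$. Apply this successively for $n=k+1,\dots,K$. We conclude that averaging any sorted $p$ over $[k,K]$ does not increase $\Gamma$.

Similarly, suppose that $I=[i,k+1]$ and that $p$ is sorted and constant on $[i+1,k+1]$. The second identity gives $\langle g,p-p^I\rangle=p_i-p_{k+1}$. Applying (6) for $i=k,\dots,1$ shows that averaging any sorted $p$ over $[1,k+1]$ does not increase $\Gamma$.

These two averaging maps are orthogonal projections, and their ranges intersect in the constant vectors. Alternating them from $p=e_1$ therefore gives a sequence converging to $\mathbf 1/K$. By continuity, $\Gamma(e_1)\ge\Gamma(\mathbf 1/K)=0$. Hence
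$$\operatorname{sc}(\ell)\ge h\ge\sigma(e_1)\ge g_1.\qquad∎$$

## G Proof of Theorem 4.2

**Upper bound.** Take $\mathcal U=\operatorname{conv}\{L_a\}$ and $\ell(u)=Ku$. The scale is at most $K$, and $\mathcal C^\star(p)=K\min_a\langle p,L_a\rangle$.

Given $u$, let $u'=u-t\mathbf 1$, where $t\ge0$ is the largest value for which $u'\in\mathcal U$. Then $u'$ lies in a face of dimension at most $K-1$. By Carathéodory's theorem, it is a convex combination of at most $K$ vectors $L_a$. Let $\lambda(u)$ be a prediction with weight at least $1/K$ in this combination. Since $u\ge u'$ and all target regrets are nonnegative, the surrogate regret of $u$ is at least the target regret of $\lambda(u)$.

**Choice of the target for the lower bound.** Put $n=K-1$ and $d=K-2$. Let
$$E=\{x\in\mathbb R^K:x([K])=0\},\qquad W=E\cap[-\tfrac12,\tfrac12]^K.$$
For an $n$-dimensional convex body, let $\operatorname{Per}$ denote the $d$-dimensional measure of its relative boundary. It is continuous in the Hausdorff metric and monotone under inclusion.

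Every central section of the unit cube has volume at least $1$ (Vaaler, 1979). All facets of $W$ lie in hyperplanes of $E$ at distance $r=\frac12\sqrt{K/n}$ from the origin. Hence
$$\operatorname{Per}(W)=\frac{n\operatorname{vol}_n(W)}r\ge2n\sqrt{n/K}.$$
Let $P$ be the convex hull of a sufficiently dense finite subset of $W$ in general position. Then every facet of $P$ is a $d$-simplex, and $\operatorname{Per}(P)\ge n\sqrt{n/K}$. The target has one prediction for each vertex $v$ of $P$, with $L_v=\frac12\mathbf 1+v\in[0,1]^K$.

Consider a convex surrogate that is linearly calibrated for this target, and take $h$ and $S$ from Lemma 4.1. By convexity, each $s\in S$ admits a vertex $b$ with
$$s-b+P\subseteq S. \tag{7}$$
In particular, $S$ has dimension $n$.

**Each facet of $P$ forces a large face of $S$.** Let $Q$ be a facet of $P$, with vertices $v_0,\dots,v_d$ and outer normal $\nu\in E$. Let $S_Q$ be the face of $S$ that maximizes $\langle\nu,\cdot\rangle$. For $s\in S_Q$, the vertex $b$ in (7) must maximize $\langle\nu,\cdot\rangle$ over $P$. Thus $b$ is a vertex of $Q$, and $s-b+Q\subseteq S_Q$.

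Let $\Lambda$ be the lattice generated by $v_1-v_0,\dots,v_d-v_0$. Since $b-v_0\in\Lambda$, we obtain
$$S_Q+(Q-v_0)\subseteq S_Q+\Lambda.$$
Iterating $d$ times gives $s+d(Q-v_0)\subseteq S_Q+\Lambda$ for any $s\in S_Q$. The simplex $d(Q-v_0)$ contains the parallelepiped
$$\Big\{\sum_{i=1}^dt_i(v_i-v_0):0\le t_i<1\Big\},$$
which is a fundamental domain of $\Lambda$ and has volume $d!\operatorname{vol}_d(Q)$. The lattice translates of $S_Q$ therefore cover a fundamental domain, so
$$\operatorname{vol}_d(S_Q)\ge d!\operatorname{vol}_d(Q).$$

**Comparing surface areas.** The faces $S_Q$ have distinct outer normals, so their relative interiors are disjoint. Summing over the facets gives $\operatorname{Per}(S)\ge d!\operatorname{Per}(P)$.

On the other hand, $S$ lies in the simplex $\{s\ge0:s([K])=Kh\}$. This simplex has $K$ facets, each of volume $(Kh)^d\sqrt n/d!$. Hence
$$\frac{K\sqrt n\,(Kh)^d}{d!}\ge d!\,n\sqrt{n/K}.$$
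We have $d!\ge\sqrt{2\pi d}\,(d/e)^d$, and $2\pi dn\ge K^{3/2}$ for $K\ge3$. Therefore
$$(Kh)^d\ge\frac{(d!)^2\,n}{K^{3/2}}\ge\Big(\frac de\Big)^{2d}.$$
We conclude that $\operatorname{sc}(\ell)\ge h\ge(K-2)^2/(e^2K)$. ∎
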